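# OPTIMAL CONVERGENCE RATES OF KERNEL DENSITY ESTIMATORS AT A CUSP OF UNKNOWN ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be a sample from a bounded density $f$. Suppose that, at a given point $x$, the even part of $f(x+t)-f(x)$ is a superposition of cusps $|t|^\alpha$ of bounded total weight, plus a remainder $O(|t|^r)$. The orders $\alpha$ lie in a known compact set $S\subset(0,r]$. For integer orders, the symmetrized one-sided kernel estimator of Karunamuni and Mehra has mean square error $O(n^{-2r/(2r+1)})$. We show that if $S$ is a finite union of intervals, not all degenerate, the minimax mean square error at $x$ has exact order $n^{-\omega_0}(\log n)^{\omega_1}$. Here $\omega_0$ and $\omega_1$ are the probabilities that planar Brownian motion started at $0$ leaves the slit strip $\{-1/2<\operatorname{Re}s<r\}\setminus S$ through its left and right edges. A kernel depending on $n$ attains this rate, and no linear estimator does better even when only one cusp is present. For every compact $S$ the exponent is $\omega_0$. It equals $2r/(2r+1)$ if and only if $S$ has logarithmic capacity zero, and the classical rate holds without any loss if and only if $\sum_{\alpha\in S}(r-\alpha)<\infty$.

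*Key words and phrases:* Kernel density estimation, cusp, mean square error, minimax rate, Mellin transform, harmonic measure.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, and fix a point $x$. Karunamuni and Mehra (1991) studied the estimator

$$\hat f(x)=\frac1{2nh}\sum_{i=1}^nK_0\Big(\frac{|X_i-x|}{h}\Big),\tag{1.1}$$

where $K_0$ vanishes off $(0,1)$, has integral one, and is orthogonal to $t,\dots,t^{r-1}$. They obtained the rate $n^{-2r/(2r+1)}$ for the mean square error (MSE) under finite difference conditions which allow a corner at $x$, as in the triangular and double exponential densities. A corner does no harm because it contributes only integer powers of $|t|$ to $f(x+t)+f(x-t)$, and $K_0$ removes these.

The choice of $K_0$ thus uses knowledge of the order of the singularity. That order is often unknown.

*Example 1.1.* Near $x$, let $f(y)=g(y)+c|y-x|^\alpha$, where $g$ has a bounded second derivative and all we know of $\alpha$ is that $1\le\alpha\le2$.

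*Example 1.2.* Let $f(y)=c_\beta\exp(-|y-x|^\beta)$ with unknown shape $\beta\ge a>0$, or let $f$ be any mixture of these densities over $\beta$. The case $\beta=1$ is the double exponential density.

Cusps of this kind are among the singularities treated parametrically by Ibragimov and Has'minskii (1981), Chapter VI. No kernel of integral one annihilates a whole interval of powers. It is therefore natural to ask how much of the improved rate survives, and for which sets of orders all of it does.

Earlier work on irregular densities does not settle this. The pointwise Hölder theory (see Farrell (1972)) gives the rate $n^{-2a/(2a+1)}$, where $a$ is the smallest possible order. Van Eeden (1985), Cline and Hart (1991) and Duval and Schmisser (2024) obtain better integrated risks by exploiting the smallness of the region near a singularity, which does not help at the singular point. The generalized jackknife of Schucany and Sommers (1977) removes finitely many known powers. We shall see that the answer lies strictly between the Hölder rate and the classical rate when the orders fill an interval $[a,r]$.

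Several ideas used below come from elsewhere. The reduction of a minimax problem to a modulus of continuity is that of Donoho and Liu (1991). For the passage to the convex hull in the case of linear estimators, see Cai and Low (2004). Polyanskiy, Suresh and Wu (2017) bounded such a modulus by the three lines theorem in a discrete problem. The closest result we know is that of Brown and Grabovsky (2024), who found an arcsine exponent for the deterministic extrapolation of completely monotone functions. Their problem has a half-line of exponents and no remainder. Here the set of exponents is arbitrary, and the remainder produces a second harmonic measure, which appears as the exact power of $\log n$.

Section 2 states the results and Section 3 proves them. Section 4 returns to the examples.

## 2. Main results

Fix real numbers $r>0$ and $L\ge1$, and a nonempty compact set $S\subset(0,r]$. Let $\mathcal F(S)$ be the class of densities $f\le L$ such that, for $0<t\le1$,

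$$\frac{f(x+t)+f(x-t)}2=f(x)+\int_St^\alpha\,d\mu(\alpha)+R(t),\qquad |R(t)|\le Lt^r,\tag{2.1}$$

for some signed measure $\mu$ with $|\mu|(S)\le L$. Let $\mathcal F_1(S)$ be the subclass with a single cusp, that is, with $\mu$ a multiple of a point mass.

Throughout, $\mathcal R_n$ denotes any one of the following three minimax values of $E_f(T-f(x))^2$:

(a) the value over $\mathcal F(S)$ when $T$ ranges over all estimators;

(b) the value over $\mathcal F(S)$ when $T$ ranges over the estimators (1.1), with $h\le1$ and $K_0\in L^2(0,1)$ both allowed to depend on $n$;

(c) the value over $\mathcal F_1(S)$ when $T$ ranges over all linear estimators $b+\sum_i\psi(X_i)$.

Let $D=\{s\in\mathbb C:-1/2<\operatorname{Re}s<r\}$, with left edge $\Lambda_0$ and right edge $\Lambda_1$. Let $Z$ be planar Brownian motion started at $0$, and let $\tau$ be its exit time from $D\setminus S$. Define

$$\omega_0=P(Z_\tau\in\Lambda_0),\qquad \omega_1=P(Z_\tau\in\Lambda_1).\tag{2.2}$$

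These are the harmonic measures of the two edges. Without the obstacle $S$, the first is the gambler's ruin probability $2r/(2r+1)$.

**THEOREM 2.1.** *Let $S$ be a finite union of closed intervals, single points being allowed, and suppose that at least one interval has positive length. Then, as $n\to\infty$,*

$$\mathcal R_n\asymp n^{-\omega_0}(\log n)^{\omega_1}.\tag{2.3}$$

**COROLLARY 2.1.** *Let $S=[a,r]$ with $0<a<r$, and put $\xi_0=\pi/(4r+2)$ and $\xi=(2a+1)\xi_0$. Then (2.3) holds with*

$$\omega_0=\frac2\pi\arccos\frac{\sin\xi_0}{\sin\xi},\qquad \omega_1=\frac2\pi\Big(\arcsin\frac{\sin\xi_0}{\sin\xi}-\arcsin\frac{\tan\xi_0}{\tan\xi}\Big).$$

**THEOREM 2.2.** *For every nonempty compact $S\subset(0,r]$ there is $c>0$ such that*

$$cn^{-\omega_0}\le\mathcal R_n\le n^{-\omega_0+o(1)}.$$

**THEOREM 2.3.** *For every nonempty compact $S\subset(0,r]$:*

(i) *$\mathcal R_n=n^{-2r/(2r+1)+o(1)}$ if and only if $S$ has logarithmic capacity zero;*

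(ii) *$\mathcal R_n\asymp n^{-2r/(2r+1)}$ if and only if $\sum_{\alpha\in S}(r-\alpha)<\infty$.*

*Remark 2.1.* For $K\in L^2(0,1)$ write $M_K(s)=\int_0^1K(t)t^s\,dt$, and let $\|\cdot\|$ be the $L^2(0,1)$ norm. The optimal rates are attained by (1.1) with $h=1$ and with $K_0$ a minimizer of the convex functional

$$J_\varepsilon(K)=\max_{\alpha\in S}|M_K(\alpha)|+\int_0^1|K(t)|t^r\,dt+\varepsilon\|K\|,\qquad\varepsilon=n^{-1/2},\tag{2.4}$$

subject to $\int K=1$. This kernel does not depend on $L$. Section 4 shows that a kernel of fixed shape is polynomially worse when $S=[a,r]$.

*Remark 2.2.* The orders $\{1,\dots,r-1\}$ handled by Karunamuni and Mehra satisfy the condition in Theorem 2.3(ii). A sequence of distinct orders converging to a point below $r$, together with its limit, preserves the exponent but not the exact rate. A middle-thirds Cantor set of orders lowers the exponent, although it has Lebesgue measure zero.

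## 3. Proofs of theorems

The letters $c,C$ denote positive constants depending only on $S,r,L$. Put $\rho=r+1/2$. We use Plancherel's formula in the form

$$\int_{-\infty}^\infty\Big|\int_0^\infty k(t)t^{\sigma+iy}dt\Big|^2dy=2\pi\int_0^\infty k(t)^2t^{2\sigma+1}dt.$$

Let $W$ be the set of functions

$$w(t)=\int_St^\alpha d\mu(\alpha)+R(t),\qquad 0\le t\le1,$$

with $|\mu|(S)\le1$ and $|R(t)|\le t^r$. For $0<\varepsilon\le1$ define

$$\Theta(\varepsilon)=\sup\{\theta:\|\theta+w\|\le\varepsilon\text{ for some }w\in W\}.$$

Since $|w|\le2$, every such $\theta$ satisfies $|\theta|\le3$.

**LEMMA 3.1.** *We have $\Theta(\varepsilon)=\min\{J_\varepsilon(K):\int K=1\}$, and $\mathcal R_n\asymp\Theta(n^{-1/2})^2$.*

PROOF. The set $U=W+\{g:\|g\|\le\varepsilon\}$ is a bounded, convex, symmetric neighbourhood of $0$ in $L^2(0,1)$, and $\sup_{g\in U}\int Kg=J_\varepsilon(K)$. In the norm defined by $U$, the constant function $1$ has norm $1/\Theta(\varepsilon)$, and the dual norm is $J_\varepsilon$. The first assertion follows from the Hahn–Banach theorem.

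Take $\varepsilon=n^{-1/2}$ and let $K$ be a minimizer. By (2.1), the estimator (1.1) with $h=1$ and $K_0=K$ has bias at most $L\{J_\varepsilon(K)-\varepsilon\|K\|\}$ in absolute value. Its variance is at most $L\varepsilon^2\|K\|^2/2$. Thus the value (b) is at most $L^2\Theta(\varepsilon)^2$, and the values (a) and (c) do not exceed (b).

For the lower bounds, associate with each $G=\theta+w$, where $|\theta|\le3$ and $w\in W$, the density

$$f_G(y)=\begin{cases}\frac14+\frac1{20}G(|y-x|),&|y-x|\le1,\\[2pt] \frac14-\frac1{20}\int_0^1G,&1<|y-x|\le2,\\[2pt] 0,&\text{otherwise}.\end{cases}\tag{3.1}$$

It belongs to $\mathcal F(S)$, and $f_0\in\mathcal F_1(S)$. Choose $G$ with $\|G\|\le\varepsilon$ and $\theta\ge\Theta(\varepsilon)/2$. Then $\chi^2(f_G,f_0)\le1/(25n)$, so the $\chi^2$ divergence of the $n$-fold products is less than $1$. By the Cauchy–Schwarz inequality, any estimator $T$ of finite risk, with bias $b_T$, satisfies

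$$\theta/20\le|b_T(f_G)|+|b_T(f_0)|+(\operatorname{Var}_{f_0}T)^{1/2}.\tag{3.2}$$

This bounds (a) from below by $c\Theta(\varepsilon)^2$.

Finally, $\mu$ is a mixture of the measures $\pm|\mu|(S)\delta_\alpha$, so $f_G$ is a mixture of densities of the form (3.1) in $\mathcal F_1(S)$. The bias of a linear estimator is affine in $f$. Hence $|b_T(f_G)|\le\sup_{\mathcal F_1(S)}|b_T|$ for linear $T$, and (3.2) bounds (c) as well. □

The next lemma is a version of the two-constants theorem.

**LEMMA 3.2.** *Let $Q\subset\mathbb C$ be compact and disjoint from $\{0\}\cup\Lambda_0$, and let $\zeta$ be the point at which $Z$ leaves $D\setminus Q$. Let $A_0,A_1,A_2$ be the events $\zeta\in\Lambda_0$, $\zeta\in\Lambda_1\setminus Q$ and $\zeta\in Q$, with probabilities $p_0,p_1,p_2$. If $H$ is analytic near the closure of $D\setminus Q$ and bounded on that closure, then*

$$|H(0)|\le81\prod_{i:\,p_i>0}m_i^{4p_i},\qquad m_i=E\big[|H(\zeta)|^{1/4};A_i\big].\tag{3.3}$$

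*Moreover, for $i=0,1$ and any $F\in L^2(\Lambda_i)$,*

$$E\big[|F(\zeta)|^{1/4};A_i\big]\le C\|F\|_{L^2(\Lambda_i)}^{1/4},\tag{3.4}$$

*with $C$ independent of $Q$.*

PROOF. The function $\log|H|$ is subharmonic and bounded above, so $\log|H(0)|\le E\log|H(\zeta)|$. Jensen's inequality gives $E[\log|H(\zeta)|;A_i]\le4p_i\log(m_i/p_i)$. Since $-\sum p_i\log p_i\le\log3$, we obtain (3.3).

On $A_0\cup A_1$, the point $\zeta$ is also the exit point from $D$, whose law has a bounded density. Hölder's inequality then gives (3.4). □

We also need the Blaschke factors of the strip. For real $\alpha\in D$ put

$$B_\alpha(s)=\frac{\sin\{\pi(s-\alpha)/2\rho\}}{\sin\{\pi(s+\alpha+1)/2\rho\}}.$$

Then $|B_\alpha|=1$ on both edges, and $g(s,\alpha)=-\log|B_\alpha(s)|$ is the Green function of $D$. Write $\gamma=\gamma(\alpha)=\pi(r-\alpha)/\rho$, and parametrize $\Lambda_1$ by $s=r+i\rho v/\pi$. There $B_\alpha=\sin\frac{\gamma+iv}2\big/\sin\frac{\gamma-iv}2$, so

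$$\frac d{dv}\arg B_\alpha=\frac{\sin\gamma}{\cosh v-\cos\gamma}.\tag{3.5}$$

Uniformly for $\min S\le\alpha<r$, we have $g(0,\alpha)\asymp\sin\gamma\asymp r-\alpha$.

Finally, we use van der Corput's lemma (Stein (1993), Chapter VIII, §1.2). If $\varphi$ is real and smooth with $\varphi''\ge b>0$ on an interval $I$, then for smooth $A$,

$$\Big|\int_IAe^{i\varphi}\Big|\le Cb^{-1/2}\Big(\sup_I|A|+\int_I|A'|\Big).\tag{3.6}$$

PROOF OF THEOREM 2.1. Write $S$ as the disjoint union of intervals $I_1,\dots,I_N$, with left endpoints $a_1,\dots,a_N$. Put $\lambda=\log(1/\varepsilon)$. By Lemma 3.1 it suffices to prove that, for small $\varepsilon$,

$$\Theta(\varepsilon)\asymp\varepsilon^{\omega_0}\lambda^{\omega_1/2}.\tag{3.7}$$

*Step 1: the upper bound.* Let $G=\theta+\int t^\alpha d\mu+R$ be as in the definition of $\Theta(\varepsilon)$. Set $R$ equal to zero on $(0,\varepsilon^2)$. This leaves $\theta$ unchanged and keeps $\|G\|\le2\varepsilon$. The function

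$$\tilde R(s)=\int_0^1R(t)t^{-s-1}dt$$

is now entire and bounded on $\bar D$. It satisfies

$$\|\tilde R\|^2_{L^2(\Lambda_1)}\le4\pi\lambda,\qquad (r-\alpha)|\tilde R(\alpha)|\le1\quad(\alpha\in S).\tag{3.8}$$

Put $q(s)=(r-s)(s+1)^{-N-2}\prod_j(s-a_j)$, and define $H=H_1+H_2$ by

$$H_1(s)=sq(s)\int_S\frac{d\mu(\alpha)}{\alpha-s},\qquad H_2(s)=q(s)\{s\tilde R(s)-\theta\}.$$

Then $H(0)=-q(0)\theta$, and $q(0)\ne0$. On $\Lambda_0$ we have

$$H(s)=sq(s)\int_0^1G(t)t^{-s-1}dt.$$

Since $sq(s)$ is bounded on $\bar D$, it follows that $\|H\|_{L^2(\Lambda_0)}\le C\varepsilon$.

To control $H_1$ near $S$, let $\mu=\mu^+-\mu^-$ be the Jordan decomposition, and put

$$Y_j^\pm(s)=1+\int_{I_j}\frac{s-a_j}{s-\alpha}\,d\mu^\pm(\alpha),\qquad s\notin I_j.$$

For real $s\notin I_j$ this is at least $1$. For nonreal $s$ it is nonreal, unless the restriction of $\mu^\pm$ to $I_j$ is concentrated at $a_j$, in which case it is again at least $1$. Thus $Y_j^\pm$ omits $(-\infty,0]$. Therefore $\operatorname{Re}(Y_j^\pm)^{1/4}$ is a positive harmonic function, and it is at least $|Y_j^\pm|^{1/4}/\sqrt2$. Also $1\le Y_j^\pm(0)\le2$. Now

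$$H_1=-\sum_j\frac{sq(s)}{s-a_j}\,(Y_j^+-Y_j^-),$$

and the coefficients are bounded on $\bar D$. Hence $|H_1|^{1/4}\le V$ on $\bar D\setminus S$, for a positive harmonic function $V$ on $\mathbb C\setminus S$ with $V(0)\le C$.

Apply Lemma 3.2 with $Q=\{s:\operatorname{dist}(s,S)\le d\}$, where $d$ is small. Optional stopping gives $E|H_1(\zeta)|^{1/4}\le V(0)\le C$. By (3.8), $|H_2|\le C$ on $S$, and by continuity the same holds on $Q$ for all sufficiently small $d$. Using (3.4) and (3.8), we get

$$m_0\le C\varepsilon^{1/4},\qquad m_1\le C\lambda^{1/8},\qquad m_2\le C.$$

Thus $|\theta|\le C\varepsilon^{p_0}\lambda^{p_1/2}$.

A compact piece of path which misses $S$ also misses $Q$ for small $d$, and $Z$ almost surely misses the point $r$. So $p_0\to\omega_0$ and $p_1\to\omega_1$ as $d\downarrow0$. This proves the upper bound in (3.7).

*Step 2: an analytic function with prescribed boundary modulus.* Deleting the isolated points of $S$ does not change $\omega_0$ or $\omega_1$, and cannot increase $\Theta$. For the lower bound we may therefore assume that every $I_j$ has positive length.

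Let $u_i(s)$ be the probability in (2.2) when $Z$ starts at $s$, with $u_i=0$ on $S$. Let

$$\ell_0(s)=(r-\operatorname{Re}s)/\rho,\qquad\ell_1=1-\ell_0.$$

Each $u_i$ is continuous and subharmonic in $D$, and harmonic off $S$. So $\ell_i-u_i$ is a bounded nonnegative superharmonic function. It tends to zero at every point of the two edges, except possibly at $r$, so its greatest harmonic minorant is zero. The Riesz decomposition (Ransford (1995), §4.5) gives positive measures $\nu_0,\nu_1$ on $S\cap D$ such that

$$u_i(s)=\ell_i(s)-\int g(s,\alpha)\,d\nu_i(\alpha).\tag{3.9}$$

Taking $s=0$ shows that $\int\sin\gamma\,d\nu_i<\infty$. Moreover $\nu_0\ne0$, because $u_0=0<\ell_0$ on $S\cap D$.

Put $\kappa=\frac12\log\lambda$ and

$$\sigma=\lambda\nu_0-\kappa\nu_1-\sum_j\eta_j\delta_{a_j}.$$

Here $\eta_j\in[0,1)$ is chosen to make $\sigma(I_j)$ an integer if $r\notin I_j$, and $\eta_j=0$ if $r\in I_j$. Consider the harmonic function on $D\setminus S$

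$$-\lambda u_0+\kappa u_1+\sum_j\eta_j\log|B_{a_j}|=-\lambda\ell_0+\kappa\ell_1+\int g(\cdot,\alpha)\,d\sigma(\alpha).\tag{3.10}$$

The holes of $D\setminus S$ are the intervals not containing $r$. Around each of them, the conjugate of (3.10) has period $\pm2\pi\sigma(I_j)\in2\pi\mathbb Z$. Hence (3.10) equals $\log|\Psi|$ for a bounded analytic function $\Psi$ on $D\setminus S$.

Normalize $\Psi(0)>0$. Then $\Psi(\bar s)=\overline{\Psi(s)}$. By reflection, $\Psi$ continues analytically across $\Lambda_0$, across $\Lambda_1\setminus\{r\}$, and across the interior of each $I_j$ from either side. The left side of (3.10) shows that

$$|\Psi|=\varepsilon\ \text{ on }\Lambda_0,\qquad|\Psi|=\lambda^{1/2}\ \text{ on }\Lambda_1\setminus\{r\},\qquad|\Psi|\le1\ \text{ on both sides of }S,\tag{3.11}$$

and that

$$\Psi(0)\ge c\,\varepsilon^{\omega_0}\lambda^{\omega_1/2}.\tag{3.12}$$

*Step 3: a least favourable perturbation.* Let $m(s)=(r-s)^2e^{s^2}$. With both edges oriented upwards, define the real function

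$$G(t)=-\frac1{2\pi i}\int_{\Lambda_0}m(s)\Psi(s)\,t^s\,\frac{ds}s,\qquad t>0.$$

Plancherel's formula and (3.11) give $\|G\|\le C\varepsilon$.

Move the contour to $\Lambda_1$. This is permitted because $\Psi$ is bounded, $m$ decays rapidly in vertical directions, and $\Psi$ has continuous one-sided boundary values except at finitely many points. The pole at $0$ and the jump across $S$ give

$$G(t)=r^2\Psi(0)+\int_St^\alpha\chi(\alpha)\,d\alpha+R(t),\qquad R(t)=-\frac1{2\pi i}\int_{\Lambda_1}m(s)\Psi(s)\,t^s\,\frac{ds}s.\tag{3.13}$$

Here $\chi$ is real, and $|\chi(\alpha)|\le|m(\alpha)|/(\pi\alpha)\le C$ by (3.11).

We claim that $|R(t)|\le Ct^r$. Granting this, $G/C$ is admissible in the definition of $\Theta(\varepsilon)$ for a suitable $C$, and (3.12) gives the lower bound in (3.7).

*Step 4: the remainder.* Parametrize $\Lambda_1$ by $v$ as in (3.5). By conjugate symmetry and (3.11),

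$$|R(t)|\le Ct^r\lambda^{1/2}\Big|\int_0^\infty A(v)e^{i\varphi(v)}dv\Big|,\tag{3.14}$$

where $A=m(s)/s$ and $\varphi=(\rho v/\pi)\log t+\arg\Psi$. The amplitude satisfies

$$|A(v)|+v|A'(v)|\le Cv^2e^{-cv^2}.$$

Near any point of $\Lambda_1\setminus\{r\}$, the functions $g(\cdot,\alpha)$ extend harmonically and are uniformly $O(r-\alpha)$. We may therefore differentiate (3.10) under the integral sign. The Cauchy–Riemann equations and (3.5) give, for $v>0$,

$$\varphi''(v)=\int\frac{\sin\gamma\,\sinh v}{(\cosh v-\cos\gamma)^2}\,d\sigma(\alpha).$$

This does not depend on $t$. Use $\cosh v-1\le\cosh v-\cos\gamma\le\cosh v+1$ separately on the positive and negative terms of $\sigma$. We obtain

$$\varphi''(v)\ge\frac{\sinh v}{(\cosh v+1)^2}\big\{c\lambda-C(\kappa+1)\coth^4(v/2)\big\}.$$

For $v\ge v_0=\lambda^{-1/6}$, the subtracted term is $O(\lambda^{2/3}\log\lambda)$. So, for large $\lambda$,

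$$\varphi''(v)\ge c\lambda ve^{-2v}\qquad(v\ge v_0).$$

By (3.6), the part of the integral in (3.14) over $[2^k,2^{k+1}]\cap[v_0,\infty)$ is at most

$$C\lambda^{-1/2}\,2^{3k/2}\exp(2^{k+1}-c4^k).$$

The sum of these bounds over $k\in\mathbb Z$ is $O(\lambda^{-1/2})$. The part over $(0,v_0)$ is at most $Cv_0^3=C\lambda^{-1/2}$. Thus (3.14) gives $|R(t)|\le Ct^r$, which completes the proof. □

PROOF OF COROLLARY 2.1. The function

$$\Phi(s)=\arcsin\frac{\sin\{(2s+1)\xi_0\}}{\sin\xi}$$

maps $D\setminus[a,r]$ conformally onto the strip $0<\operatorname{Re}\Phi<\pi/2$. It takes $\Lambda_0$ to the left edge. It takes the two sides of $[a,r]$ to the segment $|\operatorname{Im}\Phi|\le b$ of the right edge, where $\cosh b=1/\sin\xi$, so that $\tanh b=\cos\xi$. Conformal invariance gives $\omega_0=1-2\Phi(0)/\pi$.

Integrating the Poisson kernel of the strip over the segment gives

$$1-\omega_0-\omega_1=\frac2\pi\arctan\{\tan\Phi(0)\tanh b\}=\frac2\pi\arcsin\frac{\tan\xi_0}{\tan\xi}.$$

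The stated formulas follow. □

PROOF OF THEOREM 2.2. By Lemma 3.1 and the continuity of $J_\varepsilon$ on $L^2(0,1)$, there is a kernel $K$ vanishing near $0$ with $\int K=1$ and $J_\varepsilon(K)\le2\Theta(\varepsilon)$. Its transform $M_K$ is entire and bounded on $\bar D$. It satisfies

$$M_K(0)=1,\qquad|M_K|\le2\Theta(\varepsilon)\ \text{ on }S\cup\Lambda_1,\qquad\|M_K\|_{L^2(\Lambda_0)}\le C\Theta(\varepsilon)/\varepsilon.$$

Lemma 3.2 with $Q=S$ gives $1\le C\Theta(\varepsilon)\varepsilon^{-\omega_0}$. This is the lower bound.

For the upper bound, let $S_j$ be the set of points of $[\min S,r]$ within distance $1/j$ of $S$. It is a finite union of intervals containing $S$. By Step 1 above,

$$\Theta(\varepsilon)\le C_j\,\varepsilon^{\omega_0(S_j)}\{\log(1/\varepsilon)\}^{1/2}.$$

A compact piece of path which misses $S$ misses some $S_j$, so $\omega_0(S_j)\uparrow\omega_0(S)$. Lemma 3.1 completes the proof. □

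PROOF OF THEOREM 2.3. (i) Optional stopping for $\ell_0(Z)$ gives

$$\omega_0=\frac{2r}{2r+1}-E\big[\ell_0(Z_\tau);Z_\tau\in S\cap D\big].$$

The last term vanishes exactly when $Z$ almost surely leaves $D$ before meeting $S\cap D$. By Kakutani's theorem, Brownian motion hits a compact subset of $D$ before leaving $D$ with positive probability if and only if that subset has positive logarithmic capacity (see Mörters and Peres (2010), Chapter 8). Since $S\cap D$ is a countable union of compact sets, and the point $r$ has capacity zero, (i) follows from Theorem 2.2.

(ii) Put $h=n^{-1/(2r+1)}$ and $\varepsilon=n^{-1/2}=h^\rho$. By Theorem 2.2 and the identity above, $\mathcal R_n\ge ch^{2r}$ for every $S$. It remains to decide when $\Theta(\varepsilon)=O(h^r)$.

Suppose that $\Theta(\varepsilon)=O(h^r)$. Let $K_n$ be the minimizers of (2.4), extended by zero, and put $k_n(t)=hK_n(ht)$. Then $\int_0^\infty k_n^2$ and $\int_0^\infty|k_n|t^r$ are bounded. Splitting the integral at $t=1$, we see that the functions

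$$F_n(s)=\int_0^\infty k_n(t)t^s\,dt=h^{-s}M_{K_n}(s)$$

are uniformly bounded on $-1/4<\operatorname{Re}s<r$. Also $F_n(0)=1$, and $|F_n(\alpha)|\le Ch^{r-\alpha}$ for $\alpha\in S$. A subsequence converges locally uniformly to a bounded analytic function that equals $1$ at $0$ and vanishes on $S\setminus\{r\}$. The Blaschke condition on its zeros gives $\sum_{\alpha\in S}(r-\alpha)<\infty$.

Conversely, suppose that this sum is finite. The product $B=\prod_{\alpha\in S\setminus\{r\}}(-B_\alpha)$ converges, satisfies $|B|\le1$ and $B(0)\ne0$, and is analytic across both edges except possibly at $r$. By (3.5),

$$|dB/dv|\le C/(\cosh v-1)\qquad\text{on }\Lambda_1\setminus\{r\}.$$

Put $F=mB/\{m(0)B(0)\}$, with $m$ as in Step 3. Since $m$ has a double zero at $r$, the restriction of $F$ to $\Lambda_1$ is absolutely continuous, and both it and its derivative are square integrable. The real function

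$$k(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=b}F(s)t^{-s-1}ds$$

does not depend on $b\in[-1/2,r]$. Taking $b=-1/2$ shows that $k\in L^2(0,\infty)$. Taking $b=r$ shows that $t^{r+1}k(t)$ is the Fourier transform, in the variable $\log t$, of an $L^2$ function with an $L^2$ derivative. Hence $\int_0^\infty|k|t^r\,dt<\infty$. Fourier inversion gives $\int_0^\infty k(t)t^s\,dt=F(s)$ in $D$.

Let $K(t)=h^{-1}k(t/h)$ on $(0,1)$. For $0\le\alpha\le r$, the discarded tail satisfies

$$\int_1^\infty h^{-1}|k(t/h)|\,t^\alpha\,dt\le Ch^r.$$

Therefore $\int K=1+O(h^r)$ and $\max_S|M_K|=O(h^r)$. Also $\int|K|t^r=O(h^r)$ and $\|K\|=O(h^{-1/2})$. After normalizing $K$ we have $J_\varepsilon(K)=O(h^r)$, as required. □

## 4. Concluding remarks

We first show that the kernel has to change with $n$. Let $S=[a,r]$ with $a<r$, and fix $K_0\in L^2(0,1)$ with $\int K_0=1$. The analytic function $M_{K_0}$ is not identically zero, so there are $\alpha\in S$ arbitrarily close to $a$ with $M_{K_0}(\alpha)\ne0$.

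For any $h\le1$, the estimator (1.1) has bias $h^\alpha M_{K_0}(\alpha)/20$ at the density (3.1) with $G=t^\alpha$. Its variance at $f_0$ is at least $1/(16nh)$. Its maximum MSE over $\mathcal F_1(S)$ is therefore at least a constant multiple of $n^{-2\alpha/(2\alpha+1)}$. So no fixed kernel improves on the Hölder exponent $2a/(2a+1)$.

On the other hand $\omega_0>2a/(2a+1)$. Indeed, $2a/(2a+1)$ is the probability that $Z$ reaches $\Lambda_0$ before the line $\operatorname{Re}s=a$, and with positive probability $Z$ crosses that line and still exits through $\Lambda_0$.

*Example 1.1 (continued).* With bounds on $f$, $c$ and $g''$, these densities lie in $\mathcal F_1([1,2])$ for $r=2$ and a suitable $L$. Corollary 2.1 gives the following rates for this class and for $\mathcal F_1([1/2,2])$, with exponents rounded.

| Range of $\alpha$ | Fixed kernel, best exponent | Best linear estimator | Order known |
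|---|---|---|---|
| $[1,2]$ | $2/3$ | $n^{-0.7505}(\log n)^{0.0978}$ | $n^{-4/5}$ |
| $[1/2,2]$ | $1/2$ | $n^{-0.6476}(\log n)^{0.0572}$ | $n^{-4/5}$ |

*Example 1.2 (continued).* Expand the exponential, and put the powers $t^{j\beta}$ with $j\beta>r$ into the remainder. Since $c_\beta=1/\{2\Gamma(1+1/\beta)\}<0.57$, we have $(e-1)c_\beta<1$. All mixtures over $\beta\ge a$ therefore lie in $\mathcal F([a,r])$ with $L=1$, for every $r>a$, and the upper bound of Corollary 2.1 applies to them.

As $r\to\infty$, the exponent $\omega_0$ increases to $(2/\pi)\arccos\{1/(2a+1)\}$. For $a=1$ this limit is about $0.784$. With finitely many known orders the exponent tends to $1$, so on the classes $\mathcal F([a,r])$ uncertainty about the order places a ceiling on what further smoothness can achieve.

The results concern the risk at the singular point itself, with $S$ and $r$ known, and they do not identify the constants. The lower bound for arbitrary estimators uses superpositions of cusps. On $\mathcal F_1(S)$ it is asserted only for linear estimators, and it does not apply to methods that estimate the order from the data, such as the extrapolation of Aitken (1926).

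## References

Aitken, A. C. (1926). On Bernoulli's numerical solution of algebraic equations, *Proc. Roy. Soc. Edinburgh*, **46**, 289–305.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions, arXiv:2401.15178.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces, *Ann. Statist.*, **32**, 552–576.

Cline, D. B. H. and Hart, J. D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives, *Statistics*, **22**, 69–84.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III, *Ann. Statist.*, **19**, 668–701.

Duval, C. and Schmisser, É. (2024). Adaptation to inhomogeneous smoothness for densities with irregularities, arXiv:2407.10673.

Farrell, R. H. (1972). On best obtainable asymptotic rates of convergence in estimation of a density function at a point, *Ann. Math. Statist.*, **43**, 170–180.

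Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*, Springer, New York.

Karunamuni, R. J. and Mehra, K. L. (1991). Optimal convergence properties of kernel density estimators without differentiability conditions, *Ann. Inst. Statist. Math.*, **43**, 327–346.

Mörters, P. and Peres, Y. (2010). *Brownian Motion*, Cambridge University Press, Cambridge.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery, *Proceedings of the Conference on Learning Theory*, PMLR **65**.

Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators, *J. Amer. Statist. Assoc.*, **72**, 420–423.

Stein, E. M. (1993). *Harmonic Analysis*, Princeton University Press, Princeton.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous, *Ann. Inst. Statist. Math.*, **37**, 461–472.
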